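# The Limits of Server-Side Drift Correction in Federated Learning: Smoothness and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients take $K$ gradient steps of size $\eta$ between communications, and on heterogeneous data the averaged model converges to the wrong point. The known exact remedies change what the clients compute. It has remained open whether a server can remove this client drift when it controls only where each client starts. We settle the question for strongly convex losses in the usual step-size regime, apart from one critical case.

Let $p$ be the number of Lipschitz derivatives of the losses, and let $\varrho$ be a discrete-time version of their condition number. If $\varrho<p$, a server reaches error $\varepsilon$ in $O(\log^3(1/\varepsilon))$ rounds, in any dimension and with any number of clients. This covers regularized logistic regression. If $\varrho>p$, every deterministic server has a positive error floor until the number of rounds is comparable to the dimension. For small step sizes, the optimal floor has order $(\eta K)^p$. With only Lipschitz gradients, no server improves on the order of FedAvg's bias, even with unlimited rounds.

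## 1 Introduction

FedAvg (McMahan et al., 2017) lets each client run several gradient steps on its own loss and then averages the results. When the losses differ, its limit does not minimize the global objective, even with exact gradients (Pathak and Wainwright, 2020; Malinovskiy et al., 2020). This bias is the lasting effect of client drift. Charles and Konečný (2021) and Mitra et al. (2021) describe it as a conflict between speed and accuracy.

There are two kinds of response. One changes the local computation through control variates, regularizers or shrinking step sizes, and can converge exactly. The other keeps the local computation and changes how the server aggregates and redistributes models. We know of no method of the second kind that converges exactly on general heterogeneous, non-quadratic losses. We also know of no impossibility result, because the existing lower bounds on drift analyze particular update rules.

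**Motivation.** The bias could be a defect of averaging, or it could reflect information that the clients never return. To separate the two, we treat local training as an oracle: the server picks a starting point and sees the result of $K$ gradient steps. It needs the result of one step, so it must take a $K$-th root of a nonlinear map under composition. We show that its ability to do so depends on a comparison between smoothness and conditioning.

Our contributions are as follows.

- **Exact convergence.** For $\varrho<p$, we construct a server that reaches any accuracy in polylogarithmically many rounds, with the local routine unchanged (Theorem 1).
- **A matching impossibility result.** For $\varrho>p$, no deterministic server reaches every accuracy in a dimension-free number of rounds. We determine the order of the floor for small step sizes (Theorems 2 and 4).
- **Lower bounds for arbitrary servers.** With only Lipschitz gradients, the bias of FedAvg is minimax optimal (Theorem 3). For smoother but ill-conditioned losses, randomized servers with bounded initializations need polynomially many rounds, even in the plane (Theorem 5).

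## 2 Related Work

**Client drift in FL.** Khaled et al. (2019) bound the drift of local gradient descent. Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024) prove lower bounds for FedAvg. SCAFFOLD (Karimireddy et al., 2020), FedSplit (Pathak and Wainwright, 2020), FedLin (Mitra et al., 2021) and ProxSkip (Mishchenko et al., 2022) are exact but modify the local update. Mangold et al. (2025) cancel the leading bias term by running clients with two step sizes.

Server momentum (Hsu et al., 2019), FedAdam (Reddi et al., 2021) and FedExP (Jhunjhunwala et al., 2023) leave the clients unchanged, so our lower bounds apply to them. The closest viewpoint is that of Charles and Rush (2022), who study which properties of a gradient map survive $K$-fold composition. We study what can be recovered from the composition.

**Roots of contractions.** It is classical that a map of an interval has many roots under composition, and that regularity at a fixed point can select one (Kuczma et al., 1990). Theorem 3 makes this non-uniqueness quantitative for convex losses. Theorem 1 uses the conjugation argument and spectral condition of Sternberg (1957) and Kopell (1970), together with the classical Newton series for fractional iterates. We turn these into a dimension-free query algorithm and prove that the spectral condition is sharp for this task. The embedding in Theorem 4 is the resisting-oracle argument of Nemirovski and Yudin (1983).

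## 3 Methodology

### 3.1 Preliminaries

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The goal is the minimizer $w^\star$ of $F=\frac1n\sum_i f_i$. We write $|\cdot|$ for the Euclidean norm, and powers of maps denote composition.

| Symbol | Meaning |
|---|---|
| $\eta,\ K,\ R$ | local step size, local steps, rounds |
| $G_i=\mathrm{id}-\eta\nabla f_i$ | one local step |
| $T_i=G_i^K$ | one round of local training |
| $o_i$ | minimizer of $f_i$ |
| $\mu,\ L,\ \kappa=L/\mu$ | strong convexity, smoothness, condition number |
| $p$ | order of smoothness (Assumption 3) |
| $\tau=\eta KL$ | normalized length of a round |

In each round, a **server** sends every client a point $x_i$ of its choice and receives $T_i(x_i)$. After $R$ rounds it outputs $\hat w$. It knows all problem constants and computes exactly. It cannot change $\eta$ or $K$, and it does not see intermediate iterates.

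A server is **zero-respecting** if every point it sends or outputs is supported on coordinates that were nonzero in some earlier answer (cf. Carmon et al., 2020). When started at the origin, FedAvg, server momentum, FedAdam, FedExP and our own servers are all zero-respecting.

### 3.2 Recovering a Gradient by Rewinding

Fix a client and drop its index. Since $G$ commutes with $T$,
$$G(w)=T^{-m}\big(G(T^m w)\big).$$
The point $T^mw$ is close to the local minimizer $o$, where $G$ is close to its Taylor polynomial. We recover that polynomial from the truncated Newton series
$$Q_N(x)=\sum_{j=0}^N\binom{1/K}{j}\sum_{l=0}^j(-1)^{j-l}\binom jl\,T^l(x),$$
which costs $N$ rounds to evaluate.

To apply $T^{-1}$ to a point $y$, we start the client at $y$ minus its most recent displacement. Shifting a start against the client's last drift is the relaxed initialization technique of Sun et al. (2023) and Shen et al. (2026). Iterating such a shift with a fixed target inverts $T$.

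**Algorithm 1** (estimate of $\nabla f(w)$, with parameters $m,J,N,h,S$)

1. Compute $\hat o=T^J(0)$ and $z=T^m(w)$.
2. Evaluate $Q_N(\hat o+t(z-\hat o))$ at $t=0,h,\dots,(p-1)h$. Let $y$ be the value at $t=1$ of the interpolating polynomial.
3. Repeat $m$ times:
   - set $x\leftarrow y$;
   - perform $x\leftarrow y-(T(x)-x)$ a total of $S$ times;
   - set $y\leftarrow x$.
4. Return $(w-y)/\eta$.

The server runs Algorithm 1 on all clients in parallel. It uses the averaged estimates in gradient descent on $F$, with step size $1/L$ and initial point $0$.

## 4 Theoretical Analysis

We state the assumptions first, then the upper bounds, then the lower bounds. The proofs are in Appendices A and B.

### 4.1 Assumptions

**Assumption 1 (Convexity).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.

**Assumption 2 (Local training).** $K\ge2$ and $0<\tau\le1/2$.

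These two assumptions hold throughout. The restriction $\eta KL=O(1)$ is the usual one in analyses of FedAvg.

**Assumption 3 (Smoothness of order $p$).** Each $f_i$ is $C^p$, and $\nabla^jf_i$ is $M$-Lipschitz in operator norm for $2\le j\le p$. Here $p\ge1$ is an integer and $M>0$.

**Assumption 4 (Scale).** $|o_i|\le1$ for all $i$.

Let $\mathcal F_p$ be the class of instances satisfying all four assumptions. Assumption 3 adds nothing when $p=1$, and it requires Lipschitz Hessians when $p=2$. Define
$$\varrho=\frac{\log(1-\eta L)}{\log(1-\eta\mu)}.$$
This is the ratio of the fastest to the slowest possible contraction exponent of a local step. It satisfies $\kappa\le\varrho\le\frac43\kappa$ and tends to $\kappa$ as $\eta\to0$.

### 4.2 Upper Bound Analysis

The table summarizes our bounds on $|\hat w-w^\star|$.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\varrho<p$ | $Ce^{-cR^{1/3}}$ | no floor |
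| $p=1$ | $C\tau$ | $c\tau$ for every server and every $R$ |
| $2\le p<\varrho$ | $C\tau^p$ | $c\min\{\tau^p,\sqrt{\tau/K}\}$ for deterministic servers with $R\le d-4$ |

**Theorem 1.** *Suppose $\varrho<p$. For every $\varepsilon\in(0,1]$, the server of Section 3.2, with suitable parameters, achieves $|\hat w-w^\star|\le\varepsilon$ on all of $\mathcal F_p$ within $C\log^3(2/\varepsilon)$ rounds. The constant $C$ depends only on $(p,\mu,L,M,\eta,K)$.*

**Remark 1.** For $\ell_2$-regularized logistic regression with bounded features, every derivative of order at least two is bounded. After rescaling, such instances belong to $\mathcal F_p$ for every $p$, with $M$ depending on $p$. Their drift can therefore be removed at every condition number.

**Theorem 2.** *For every $p\ge1$ and every $\varrho$, some deterministic server achieves $|\hat w-w^\star|\le C\tau^p$ on $\mathcal F_p$ within $C\log(1/\tau)$ rounds. The constant $C$ depends only on $(p,\mu,L,M)$.*

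**Remark 2.** This server interpolates $w,T_i(w),\dots,T_i^p(w)$ to estimate the first local step. The next results show that this simple method has the optimal order above the threshold, for small step sizes.

### 4.3 Lower Bound Analysis

**Theorem 3.** *Let $\zeta>0$. Consider instances satisfying Assumptions 1 and 2 and $\frac1n\sum_i|\nabla f_i(w^\star)|^2\le\zeta^2$.*

*(a) FedAvg converges to a point $w$ with $F(w)-F(w^\star)\le2\tau^2\zeta^2/L$.*

*(b) There are two such instances, with $d=1$ and $n=2$, that have identical maps $T_1,T_2$. Every server, randomized or not and with any number of rounds, satisfies on one of them*
$$\mathbb E F(\hat w)-F(w^\star)\ge c(1-1/\kappa)^2\,\tau^2\zeta^2/L.$$
*A rescaled pair in $\mathcal F_1$ forces $\mathbb E|\hat w-w^\star|\ge c(1-1/\kappa)\tau$. Here $c>0$ is an absolute constant.*

**Remark 3.** Part (a) is the familiar drift term (cf. Khaled et al., 2019). For $\kappa\ge2$, part (b) shows that no server can improve it by more than a constant factor.

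**Theorem 4.** *Suppose $2\le p<\varrho$. There is $c>0$ such that the following hold with $n=2$ and*
$$\varepsilon_0=c\min\{\tau^p,\sqrt{\tau/K}\}.$$

*(a) On one instance of $\mathcal F_p$ with $d=3$, every zero-respecting server has $|\hat w-w^\star|\ge\varepsilon_0$ after any number of rounds.*

*(b) For every deterministic $R$-round server in dimension $d\ge R+4$, some instance of $\mathcal F_p$ has $|\hat w-w^\star|\ge\varepsilon_0$.*

*If $\kappa>p$, then $c$ depends only on $(p,\mu,L,M)$. Otherwise it may also depend on $\eta$.*

**Remark 4.** For $\kappa>p$, Theorems 2 and 4 match whenever $K\le\tau^{1-2p}$. For each $K$, this holds for all small enough $\eta$.

**Remark 5.** In the hard instance, the gradient has a component in a hidden plane. This component rotates once every $K$ steps, so its effect cancels at the end of each round. For the cancellation to persist, its size must decay like $|x-o|^q$, where $q<\varrho$ is a ratio of contraction exponents. Choosing $q>p$ makes the loss smooth enough at $o$, and such a choice exists exactly when $\varrho>p$.

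**Theorem 5.** *Suppose $p\ge2$ and $\varrho>p+1$, and fix $B\ge1$. Consider any randomized $R$-round server whose queries have norm at most $B$. On some instance of $\mathcal F_p$ with $d=n=2$, it has $\mathbb E|\hat w-w^\star|\ge cR^{-(p+1)}$. The constant $c>0$ does not depend on $R$ or on the server.*

**Discussion.** Suppose $\varrho\ne p$. Theorems 1, 3 and 4 show that a deterministic server can reach every accuracy in a dimension-free number of rounds if and only if $\varrho<p$.

We do not resolve the critical case $\varrho=p$, rounds with $\tau>1/2$, or the exact floor when $K>\tau^{1-2p}$. For general randomized servers and $p\ge2$, we prove only Theorem 5. Theorem 1 concerns what exact answers reveal. Its constants can be large, and we make no claim for stochastic local gradients.

## 5 Conclusion

We have characterized when client drift can be removed by choosing initializations alone. If the order of smoothness exceeds the discrete-time condition number, the server can recover each client's gradient from ordinary local training. If it falls short, part of the gradient can stay hidden from the server. In particular, under the standard assumption of Lipschitz gradients alone, an exact method must change what the clients compute or report.

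## Appendix A. Proofs of the Upper Bounds

### A.1 Notation

The constants $c,C>0$ may change from line to line. They depend only on the parameters listed in the theorem being proved, and never on $n$ or $d$. Assumption 1 gives
$$(1-\eta L)|x-x'|\le|G(x)-G(x')|\le(1-\eta\mu)|x-x'|.\tag{1}$$
Also $\mu|w^\star|\le|\nabla F(0)|\le L$, so $|w^\star|\le\kappa$. A local trajectory started at a point with $|w|\le2\kappa$ therefore stays within $3\kappa$ of $o$.

### A.2 Key Lemmas

**Lemma 1 (Inexact descent).** *Suppose $\nabla F$ can be estimated with error at most $\delta\le L$ on $\{|w|\le2\kappa\}$. Then gradient descent from $0$ with step size $1/L$ stays in this ball, and $|w_t-w^\star|\le\kappa e^{-t/\kappa}+\delta/\mu$.*

*Proof.* We have $|w_{t+1}-w^\star|\le(1-1/\kappa)|w_t-w^\star|+\delta/L$. This preserves the bound $|w_t-w^\star|\le\kappa$, and unrolling it gives the claim. ∎

**Lemma 2 (Taking the root at the minimizer).** *Let $p\ge2$. Let $\Pi_N$ and $\Pi$ be the Taylor polynomials of degree $p-1$ at $o$ of $Q_N$ and $G$. Then*
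$$|\Pi_N(x)-\Pi(x)|\le Ce^{-cN}\quad\text{for }|x-o|\le3\kappa,$$
$$|Q_N(x)-\Pi_N(x)|\le C^{N+1}|x-o|^p\quad\text{for all }x.$$

*Proof.* The coefficients of the maps $T^l$ in $Q_N$ sum to one, so we may translate and assume $o=0$.

Consider polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $p-1$ with no constant term. Norm them by the sum of the operator norms of their symmetric multilinear coefficients. Let $U\Phi$ be the Taylor polynomial of degree $p-1$ of $\Phi\circ G$. Then $U$ is linear, and
$$\Pi=U\,\mathrm{id},\qquad \Pi_N=\sum_{j\le N}\binom{1/K}{j}(U^K-I)^j\,\mathrm{id}.$$

The operator $U$ is block triangular with respect to degree. Its eigenvalues are products of eigenvalues of $DG(0)$, so they lie in $(0,1)$. Near this spectrum, the full series $\sum_j\binom{1/K}{j}(z^K-1)^j$ converges uniformly to $z$. By the holomorphic functional calculus, $\Pi_N\to\Pi$.

It remains to obtain a dimension-free rate. Write $I-U^K=\mathcal D+\mathcal E$, where $\mathcal D$ preserves degree and $\mathcal E$ strictly raises it. The derivatives of $T$ are bounded, so $\|\mathcal E\|\le C$. The matrix $A=DG(0)^K$ is symmetric with spectrum in $[1/2,1]$. On a $j$-linear coefficient $\Phi$, Cauchy's formula gives
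$$\mathcal D^N\Phi=\oint\!\cdots\!\oint(1-z_1\cdots z_j)^N\,\Phi\big((z_1-A)^{-1}\cdot,\dots,(z_j-A)^{-1}\cdot\big)\prod_{l=1}^j\frac{dz_l}{2\pi\mathrm i}.$$
Take the contours at a distance from $[1/2,1]$ that depends only on $p$ and is so small that $|1-z_1\cdots z_j|\le1-2^{-p}$. This is possible because $j\le p-1$. Since $A$ is symmetric, the resolvents are bounded by the reciprocal of this distance. Hence $\|\mathcal D^N\|\le C(1-2^{-p})^N$.

In the expansion of $(\mathcal D+\mathcal E)^N$, every word with more than $p-2$ factors $\mathcal E$ vanishes. Thus
$$\|(I-U^K)^N\|\le C(N+1)^p(1-2^{-p})^N.$$
Since $|\binom{1/K}{j}|\le1$, summing the tail proves the first bound.

For the second, put $[\Phi]=\sum_{j=0}^{p-1}\mathrm{Lip}(D^j\Phi)$. The chain rule gives $[\Phi\circ T]\le C[\Phi]$, so $[T^l]\le C^l$. The coefficients in $Q_N$ have absolute sum at most $2^{N+1}$. Taylor's theorem now gives the bound. ∎

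**Lemma 3 (Rewinding).** *The map $T$ is a bijection. Starting from $x=y$, after $S$ updates $x\leftarrow y-(T(x)-x)$ we have $|x-T^{-1}y|\le2^{-S}|y-o|$.*

*Proof.* The map $x-T(x)=\eta\sum_{k<K}\nabla f(G^kx)$ is $\tau$-Lipschitz and vanishes at $o$. So the update is a $\frac12$-contraction, and its unique fixed point is the unique solution of $T(x)=y$. The initial distance to that point is at most $2|y-T(y)|\le|y-o|$. ∎

### A.3 Proof of Theorem 1

Since $\varrho>1$, we have $p\ge2$. Put $\theta=(1-\eta\mu)^{pK}$ and $\vartheta=(1-\eta L)^K$. The hypothesis $\varrho<p$ says exactly that $\theta<\vartheta$.

Let $|w|\le2\kappa$ and $m\ge1$. With the constants of Lemma 2, choose $N$, $h\le1$, $J$ and $S$, in this order, so that
$$e^{-cN}\le\theta^m,\qquad C^{N+1}h\le\theta^m,\qquad(1-\eta\mu)^{KJ}\le h,\qquad2^{-S}\le\theta^m.$$
We can take $N$, $J$, $S$ and $\log(1/h)$ to be $O(m)$. Algorithm 1 then uses $J+m+pN+mS=O(m^2)$ rounds.

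*Step 2 of the algorithm.* We have $|\hat o-o|\le h$, so all interpolation points lie within $Ch$ of $o$. The Lagrange weights at $t=1$ are at most $Ch^{1-p}$ in absolute value, and interpolation reproduces $\Pi_N$ along the line. By Lemma 2, the result $y_m$ of this step satisfies $|y_m-\Pi_N(z)|\le C\theta^m$. Moreover,
$$|\Pi_N(z)-G(z)|\le Ce^{-cN}+C|z-o|^p\le C\theta^m.$$

*Step 3 of the algorithm.* Call its successive results $y_{m-1},\dots,y_0$, and put $e_l=|y_l-T^l(Gw)|$. Since $T^m(Gw)=G(z)$, we have $e_m\le C\theta^m$. By (1) and Lemma 3,
$$e_{l-1}\le\vartheta^{-1}e_l+\theta^m(3\kappa+e_l).$$
The factor $(1+\theta^m)^m$ is bounded in $m$, so unrolling gives $e_0\le Cm(\theta/\vartheta)^m$.

The gradient error is $e_0/\eta$. It is at most $\mu\varepsilon/2$ for some $m=O(\log(2/\varepsilon))$. By Lemma 1, $O(\log(2/\varepsilon))$ gradient estimates suffice, and each costs $O(m^2)$ rounds. ∎

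### A.4 Proof of Theorem 2

Let $|w|\le2\kappa$ and $z_k=G^kw$. Define $V_1=-\nabla f$ and $V_{j+1}=(V_j\circ G-V_j)/\eta$. The forward differences of the trajectory are $\Delta^jz_k=\eta^jV_j(z_k)$.

For $j<p$,
$$V_{j+1}(x)=\int_0^1DV_j(x+t\eta V_1(x))\,V_1(x)\,dt.$$
By induction, for each $j\le p$, the map $V_j$ and its first $p-j$ derivatives are bounded by $C$ and $C$-Lipschitz on the ball of radius $3\kappa$ around $o$. Hence $|V_{p+1}|\le C$ there.

The discrete Taylor formula gives
$$z_k=\sum_{j\le p}\binom kj\Delta^jz_0+r_k,$$
where $r_0=r_1=0$ and $|r_k|\le C(\eta K)^{p+1}$ for $k\le pK$.

In $p$ rounds the server learns $z_0,z_K,\dots,z_{pK}$. Let $\hat z_1$ be the value at $k=1$ of their interpolating polynomial. The Lagrange weights of the nonzero nodes are $O(1/K)$, so $|\hat z_1-z_1|\le C\eta(\eta K)^p$. Thus $(w-\hat z_1)/\eta$ estimates $\nabla f(w)$ with error at most $\delta=C\tau^p$.

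If $\delta\le L$, apply Lemma 1. Otherwise output $0$, whose error is at most $\kappa\le\delta/\mu$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

**(a)** By (1), the map $\frac1n\sum_iT_i$ is a contraction. Let $w$ be its fixed point and put $z_{i,k}=G_i^kw$. Then $\sum_{i}\sum_{k<K}\nabla f_i(z_{i,k})=0$, and $|z_{i,k}-w|\le\eta K|\nabla f_i(w)|$.

Convexity and smoothness give
$$f_i(w)-f_i(w^\star)\le\langle\nabla f_i(z_{i,k}),w-w^\star\rangle+\tfrac L2|z_{i,k}-w|^2.$$
Average over $i$ and $k$, and write $E=F(w)-F(w^\star)$. Using the standard bound $\frac1n\sum_i|\nabla f_i(w)-\nabla f_i(w^\star)|^2\le2LE$, we get
$$E\le\frac{\tau^2}{2L}\,(2\zeta^2+4LE).$$
Since $2\tau^2\le1/2$, the claim follows.

**(b)** Put $\bar L=(L+\mu)/2$, $e^{-\lambda}=1-\eta\bar L$ and $\gamma=2\pi/(K\lambda)$. Then $\eta L/2\le\lambda\le4\eta L/3\le1/3$ and $\gamma\ge1$. For each of the two values $\beta=\pm(1-1/\kappa)/(16\gamma^2)$, define
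$$h(s)=s+\beta\sin(\gamma(s-\lambda/2)),\qquad\Gamma(s)=h^{-1}(h(s)+\lambda).$$
Set $G(e^{-s})=e^{-\Gamma(s)}$, and set $G(x)=e^{-\lambda}x$ for $x\le0$. The map $h$ commutes with translation by $K\lambda$. Therefore $G^K(x)=e^{-K\lambda}x$ for both signs and every $x$.

We have $|h'-1|\le|\beta|\gamma\le1/2$ and $\Gamma'(s)=h'(s)/h'(\Gamma(s))$. It follows that
$$|\Gamma(s)-s-\lambda|\le2|\beta|\gamma\lambda,\qquad|\log\Gamma'(s)|\le4|\beta|\gamma^2\lambda.$$
Since $G'(e^{-s})=e^{s-\Gamma(s)}\Gamma'(s)$, we obtain
$$|G'-e^{-\lambda}|\le6|\beta|\gamma^2\lambda\le\eta(L-\mu)/2.$$
So $f_1'(x)=(x-G(x))/\eta$ defines a loss satisfying Assumption 1. Take $f_2(x)=\frac{\bar L}2(x-2)^2$.

Next, $h(\lambda)-h(\Gamma(0))=2\beta\sin(\pi/K)$, and $\sin(\pi/K)\ge2/K$. Hence $G(1)-e^{-\lambda}$ has the sign of $\beta$ and magnitude at least $|\beta|/K$. The derivative
$$F'(1)=\frac{e^{-\lambda}-G(1)}{2\eta}$$
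thus has opposite signs in the two instances, and $|F'(1)|\ge c(1-1/\kappa)L\tau$.

The law of $\hat w$ is the same in both instances. In one of them, $F'(1)(\hat w-1)\ge0$ with probability at least $1/2$. On this event,
$$|\hat w-w^\star|\ge\frac{|F'(1)|}L,\qquad F(\hat w)-F(w^\star)\ge F(1)-F(w^\star)\ge\frac{F'(1)^2}{2L}.$$
Translating by $-1$ puts both instances in $\mathcal F_1$. Before translation, $w^\star\in[0,2]$, so $|f_i'(w^\star)|\le2L$. Replacing $f_i$ by $\Lambda^2f_i(\cdot/\Lambda)$ with $\Lambda=\zeta/(2L)$ gives the bound in terms of $\zeta$. ∎

### B.2 Proof of Theorem 4

#### B.2.1 Notation

Since $\varrho>p$, we can fix $\mu<\mu'<L'<L$ and $r>p$ with $(1-\eta\mu')^r\ge1-\eta L'$. If $\kappa>p$, Bernoulli's inequality lets us take $r=L'/\mu'$, with $\mu'$ and $L'$ independent of $\eta$. Constants in this section depend only on $(p,\mu,L,M,\mu',L',r)$.

Put $q=(p+r)/2$ and
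$$e^{-\lambda}=1-\eta\mu',\quad b=e^{-q\lambda},\quad\gamma=\frac{2\pi}{K\lambda},\quad\sigma=q+\mathrm i\gamma,\quad\alpha=e^{-2\pi\mathrm i/K}.$$
Then $\lambda\asymp\eta$, $K\lambda\le1$, $\gamma\asymp1/\tau$ and $e^{-\sigma\lambda}=b\alpha$.

Parametrize $x>0$ by $x=X(s)=e^{-s}+e^{-rs}$. Define $g(X(s))=X(s+\lambda)$, and set $g(x)=e^{-\lambda}x$ for $x\le0$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Given $\delta>0$ and a function $W:\mathbb R\to\mathbb C$, let $\omega(X(s))=\delta e^{-\sigma s}W(s)$ and consider
$$x_{k+1}=g(x_k)+\operatorname{Re}\big(\bar y_k\,\omega'(x_k)\big),\qquad y_{k+1}=by_k+\omega(x_k).\tag{2}$$

Without the term containing $\omega'$, the choice $W=1$ would return $y$ to zero after $K$ steps, because $\sum_{k<K}\alpha^k=0$. That term is needed for (2) to be a gradient step. We choose $W$ to compensate for it exactly.

#### B.2.2 The Exact Return Lemma

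**Lemma 4.** *Suppose $\delta^2\le c\lambda^3$ for a sufficiently small constant $c$. There is a smooth $W$ with $|W-1|\le1/2$ and $|W^{(j)}|\le C$ for $j\le p+1$ that has the following property. Every orbit of (2) with $x_0>0$ and $y_0=0$ satisfies $x_k>0$ and $\gamma|y_k|\le x_k$ for $k\le K$, and $y_K=0$.*

*Proof.* The equation for $W$ involves $W'$. We control this derivative by working with holomorphic functions on a strip that widens in the direction of motion.

**Step 1: the domain.** Put $\nu=\min\{q-1,r-q,1\}$ and $v(t)=e^{-\nu|t|/2}$. Then $e^{-qt}/X(t)\le v(t)^2$ for all real $t$. Let
$$H(t)=H_0\Big(1+\int_{-\infty}^tv\Big),\qquad D=\{s\in\mathbb C:|\operatorname{Im}s|<H(\operatorname{Re}s)\},$$
where the constant $H_0$ is so small that $H\le1/(2r)$. The domain $D$ is invariant under conjugation, and shifts to the right map it into itself.

For $s\in D$, write $t=\operatorname{Re}s$ and $\ell_k=H_0v(t)k\lambda/8$. For $1\le k\le K$, the closed disc of radius $2\ell_k$ around $s+k\lambda$ lies in $D$. Indeed, its points have real part at least $t+k\lambda/2$, and
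$$H(t+k\lambda/2)-H(t)\ge H_0e^{-1/4}v(t)k\lambda/2>2\ell_k.$$

Let $\mathcal W$ be the set of holomorphic functions on $D$ with $|W-1|\le1/2$. By Montel's theorem, this convex set is compact under locally uniform convergence. For $W\in\mathcal W$, Cauchy's estimate gives
$$|W'|\le1/\ell_k\quad\text{within distance }\ell_k\text{ of }s+k\lambda.\tag{3}$$
We also have $|\sigma|\le C/\ell_k$.

On the strip $|\operatorname{Im}s|\le1/r$, we have $|X'(s)|\ge\cos(1)X(t)$ and $|X''(s)|\le CX(t)$. By Rouché's theorem, for $s\in D$ and $|u|\le cX(t)$, the equation $X(s+\xi)=X(s)+u$ has a unique solution $\xi$ in a fixed small disc. This solution is holomorphic in $(s,u)$, is real for real data, and satisfies $|\xi|\le C|u|/X(t)$.

**Step 2: complex orbits.** For a function $P$ on $D$, write $P^*(s)=\overline{P(\bar s)}$. Given $W\in\mathcal W$, start from $\xi_0=Y_0=0$, put $s_k=s+k\lambda+\xi_k$, and define
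$$Y_{k+1}=Y_k+\alpha^ke^{-\sigma\xi_k}W(s_k),\qquad X(s_{k+1})=X(s_k+\lambda)+\tfrac12(P_k+P_k^*),$$
$$P_k=\delta^2b^{2k-1}e^{-2qs}\,Y_k^*\,\alpha^ke^{-\sigma\xi_k}\,\frac{W'(s_k)-\sigma W(s_k)}{X'(s_k)}.$$
The equation for $s_{k+1}$ is solved with the local inverse from Step 1. For real $s$, this recursion is exactly (2), with
$$x_k=X(s_k),\qquad y_k=\delta e^{-\sigma s}b^{k-1}Y_k.$$

Put $\beta=\delta^2/\lambda^2$. We claim that for $k\le K$ the functions $\xi_k$ and $Y_k$ are well defined and holomorphic on $D$, with
$$|Y_k|\le Ck,\qquad|\xi_k|\le C\beta v(t)^2\ell_k\le\ell_k.\tag{4}$$
First, $P_0=0$, so $\xi_1=0$. Now let $k\ge1$ and suppose that $|\xi_j|\le\ell_j$ for all $j\le k$. Then $s_j\in D$ and $|e^{-\sigma\xi_j}|\le C$, which gives $|Y_k|\le Ck$ and the same bound at $k+1$. By (3),
$$\frac{|P_k|}{X(t)}\le C\delta^2\,\frac{e^{-2qt}}{X(t)^2}\,\frac{k}{\ell_k}\le C\beta v(t)^3\lambda.$$
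The same bound holds for $P_k^*$. Since $X(\operatorname{Re}s_k+\lambda)\asymp X(t)$, the local inverse gives $|\xi_{k+1}-\xi_k|\le C\beta v(t)^3\lambda$. The constants here use only the hypothesis $|\xi_j|\le\ell_j$. Summing the increments therefore proves (4) at $k+1$ when $\beta$ is small.

**Step 3: a fixed point.** Let $\mathcal S$ be the shift $(\mathcal SP)(s)=P(s+\lambda)$. Define
$$\mathcal L=\sum_{k<K}(\alpha\mathcal S)^k,\qquad N_W=Y_K-\mathcal LW.$$
By (3) and (4),
$$|N_W(s)|\le\sum_{k=1}^{K-1}\frac{C|\xi_k|}{\ell_k}\le CK\beta e^{-\nu|t|}.$$
Now set
$$\Psi(W)=1-(I-\alpha\mathcal S)\sum_{j\ge0}\mathcal S^{jK}N_W.$$
We have $\sum_{j\ge0}e^{-\nu|t+jK\lambda|}\le C/(K\lambda)$. Hence $|\Psi(W)-1|\le C\beta/\lambda\le1/2$, by the hypothesis on $\delta$. So $\Psi$ maps $\mathcal W$ into itself.

The finite recursion depends continuously on $W$ under locally uniform convergence. The series converges locally uniformly, uniformly in $W$. Thus $\Psi$ is continuous, and the Schauder–Tychonoff theorem gives $W\in\mathcal W$ with $W=\Psi(W)$.

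Since $K\ge2$, we have $\mathcal L1=0$. Also $\mathcal L(I-\alpha\mathcal S)=I-\mathcal S^K$. Applying $\mathcal L$ to the fixed-point equation gives $\mathcal LW=-N_W$, that is, $Y_K=0$.

Finally, $D$ contains the strip $|\operatorname{Im}s|<H_0$, so Cauchy's estimate bounds the derivatives of $W$ on $\mathbb R$. For real $s$, (4) gives
$$\gamma|y_k|\le C\gamma K\delta X(s)\le C(\delta/\lambda)x_k\le x_k.\qquad∎$$

#### B.2.3 The Hard Instance

Take $\delta=c\eta\min\{\tau^p,\sqrt{\tau/K}\}$ with $c$ small. Since $\tau/K=\eta L$, Lemma 4 applies. Let $\chi$ be a smooth function that equals $1$ on a neighborhood of $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\psi(x,y)=\chi(\gamma|y|/x)\operatorname{Re}(\bar y\,\omega(x))\ \text{ for }x>0,\qquad\psi(x,y)=0\ \text{ for }x\le0.$$
With $\phi'(x)=(x-g(x))/\eta$, put
$$f_1(x,y)=\phi(x)+\frac{1-b}{2\eta}|y|^2-\frac{\psi(x,y)}{\eta}.$$
On the cone $\{x>0,\ \gamma|y|\le x\}$, a gradient step on $f_1$ is (2). For $x\le0$ it is linear. By Lemma 4, there is a function $\mathcal T$ with
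$$T_1(x,0)=(\mathcal T(x),0)\quad\text{for every }x\in\mathbb R.\tag{5}$$

**Regularity.** The derivative $g'$ is a convex combination of $e^{-\lambda}$ and $e^{-r\lambda}$, and $b$ lies between these two numbers. So the first two terms of $f_1$ have Hessian between $\mu'I$ and $L'I$.

The inverse $s(x)$ of $X$ satisfies $|s^{(j)}(x)|\le Cx^{-j}$ for $1\le j\le p+1$. Also,
$$g(x)=e^{-\lambda}x-(e^{-\lambda}-e^{-r\lambda})e^{-rs(x)}.$$
For $x>0$ and $2\le j\le p$, it follows that $|\phi^{(j+1)}(x)|\le C\min\{x^r,x\}\,x^{-j}$. This is bounded, and it tends to zero as $x\downarrow0$.

On the support of $\psi$ we have $|y|\le2x/\gamma$, and each differentiation costs a factor of at most $C\gamma/x$. Since $e^{-qs(x)}\le\min\{x^q,x^{q/r}\}$,
$$\|\nabla^j\psi\|\le C\delta\gamma^{j-1}\min\{x^q,x^{q/r}\}\,x^{1-j},\qquad0\le j\le p+1.$$
Because $q>p$, these bounds vanish as $x\downarrow0$, so $\psi$ is $C^{p+1}$. For $2\le j\le p+1$ they are at most $C\delta\gamma^p\le Cc\eta$.

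For small $c$, the loss $f_1$ therefore satisfies Assumption 1 and has minimizer $0$. Its derivatives of orders $3,\dots,p+1$ are bounded by a constant $C_0$. Let $\Lambda=\max\{1,C_0/M\}$, $\bar x=1/\Lambda$ and
$$f_2(x,y)=\tfrac\mu2\big((x-\bar x)^2+|y|^2\big).$$
Replacing both losses by $\Lambda^2f_i(\cdot/\Lambda)$ gives an instance of $\mathcal F_p$ and multiplies all trajectories by $\Lambda$. It thus suffices to prove the bound before rescaling.

**Distance from the axis.** At a point with $y=0$,
$$2\nabla F(x,0)=\big(\phi'(x)+\mu(x-\bar x),\ -\omega(x)/\eta\big),$$
where $\omega=0$ for $x\le0$. If $x$ lies outside $[\bar x/(4\kappa),\bar x]$, the first component has magnitude at least $\mu\bar x/2$. Inside this interval, $|W|\ge1/2$ shows that the second has magnitude at least $c\delta/\eta$. Since $\nabla F$ is $L$-Lipschitz, every point with $y=0$ is at distance at least $c\delta/\eta$ from $w^\star$. This is $\varepsilon_0$.

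**Part (a).** Both $T_1$ and $T_2$ preserve the axis $y=0$. A zero-respecting server never leaves it.

**Part (b).** Write points of $\mathbb R^d$ as $(x,u)$ with $u\in\mathbb R^{d-1}$. Use $|u|^2$ in place of $|y|^2$ in the quadratic terms of both losses. In $\psi$, let $y$ be the orthogonal projection of $u$ onto a plane $E\subset\mathbb R^{d-1}$, identified with $\mathbb C$.

The second client does not depend on $E$. By (5), the first client answers $(\mathcal T(x),b^Ku)$ whenever $u\perp E$.

Run the server with this formula answering all queries to the first client. The $u$-components of these $R$ queries and of the output span at most $R+1$ dimensions. Since $d-1\ge R+3$, we can choose $E$ orthogonal to all of them. The simulated run is then the true run on this instance, and its output has $y=0$. ∎

### B.3 Proof of Theorem 5

Constants here may depend on all problem parameters and on $B$, but not on $R$. Since $\varrho>p+1$, we can choose $1-\eta L<b<a<1-\eta\mu$ with $b<a^{p+1}$. Let
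$$f^0(x,y)=\frac{(1-a)x^2+(1-b)y^2}{2\eta}.$$

Choose disjoint open intervals $I_1,\dots,I_{2R}\subset(0,1/4)$ of length $1/(8R)$. For each $J$, take a smooth function $\chi_J$ on $[0,1]$ such that:

- $\chi_J=0$ near the endpoints, and $\chi_J=1$ on $[1/4,3/4]$;
- $\chi_J'$ is supported in $I_J\cup(1-I_J)$;
- $|\chi_J^{(j)}|\le CR^j$ for $j\le p+1$.

Fix an integer $k_0\le0$ with $a^{k_0}\ge B$, and put $\delta=cR^{-(p+1)}$. For integers $k\ge k_0$ and $t\in[0,1)$, set
$$\omega(a^{k+t})=\pm\delta\,b^k\cos(2\pi k/K)\,\chi_J(t),$$
and set $\omega=0$ elsewhere. Let $u$ be smooth and compactly supported, with $u(y)=y$ on $[-2B,2B]$. Define $f_1=f^0-\omega(x)u(y)/\eta$.

For $j\le p+1$, we have $|\omega^{(j)}(a^{k+t})|\le C\delta R^j(b/a^j)^k$. This is uniformly small for small $c$, and it tends to zero as $k\to\infty$. So $f_1$ satisfies Assumptions 1 and 3 and has minimizer $0$.

Choose a positive multiple $k_1$ of $K$ with $2a^{k_1}\le1$. Put $\bar x=a^{k_1+1/2}$ and $f_2(x,y)=f^0(x-2\bar x,y)$. The instance belongs to $\mathcal F_p$, and $\nabla F$ vanishes at
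$$w^\star=\Big(\bar x,\ \pm\frac{\delta b^{k_1}}{2(1-b)}\Big).$$

Consider a query $(x,y)$ to the first client. If $x\le0$, the answer is that of $f^0$. Otherwise write $x=a^{k+t}$, and suppose $t\notin I_J\cup(1-I_J)$. Then $\omega'$ vanishes at every point $a^jx$, so $x_j=a^jx$. Also $|y_j|\le B+C\delta\le2B$ for $j\le K$. Hence
$$y_K=b^Ky\pm\delta\chi_J(t)\,b^{k+K-1}\sum_{j<K}\cos\frac{2\pi(k+j)}K=b^Ky,$$
and the answer is again that of $f^0$.

Fix the server's random seed and run it on $(f^0,f_2)$. Each query to the first client rules out at most one index $J$. For at least half of the indices, the run is therefore identical for both signs. Averaged over $J$, the sign and the seed, the error is at least $\delta b^{k_1}/(4(1-b))$. Some fixed index and sign achieve this bound in expectation over the seed. ∎
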